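# EXACT CLUSTERING OF WEAKLY NOISY IMAGES CAN BE NONLOCAL FOR THREE CLUSTERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Local update methods for dynamic graphs presume that a small change of the graph has a confined effect on the optimal clusters. For two clusters on a homogeneous pixel grid, arbitrarily weak Gaussian noise is known to enforce this. We show that noise does not enforce it in general for three clusters. We construct weights in $[0,1]$ on the 8-neighbor grid and a sequence of frames, each differing from the previous one in a single data term by a vanishing amount. All data terms carry i.i.d. noise, which is bounded by a small absolute constant and is the same in every frame. With high probability, one of the steps relabels at least 40% of the pixels in the minimum multiway cut. The same holds for two clusters on signed graphs, where the weak noise may also be Gaussian. In both settings we obtain stationary two-dimensional random-field models with non-unique ground states, and we show that exact clustering remains NP-hard, under randomized reductions, in the presence of the noise. The results concern exact cuts and not their total variation relaxation.

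## 1. INTRODUCTION

When a graph evolves slowly, it is natural to repair the previous clustering instead of recomputing it. Berger, Dittrich, and Matz [1] do this for multiclass clustering. They free the nodes near changed edges and near cluster boundaries, freeze all others, and solve a total variation (TV) relaxation of the minimum cut problem on the free nodes. Their test case is a noisy video with three clusters on the 8-neighbor pixel grid. The method rests on the premise that a change in a limited area calls only for a local repair. Without noise this premise is easy to defeat, because a large rigid region can be exactly balanced between two labels. The real question is whether pixel noise rules out such examples.

In two dimensions there is good reason to expect that it does. Imry and Ma [2] observed that the noise collected by a square is of the same order as its perimeter, so large regions should not stay rigid. For two clusters on the nearest-neighbor grid with constant weights, Aizenman and Wehr [3] proved that Gaussian noise of any strength makes the infinite-volume optimum unique. Ding and Xia [4] and Aizenman, Harel, and Peled [5] proved that the influence of distant labels decays exponentially. For general two-dimensional systems, [3] shows that distant labels cannot affect *spatial averages* of the labels. Dario, Harel, and Peled [6] made this quantitative and raised the question of whether the averaging can be dropped. On the algorithmic side, exact clustering is NP-hard with three clusters [7] or with signed weights [8]. Smoothed analysis in the style of [9] extends such hardness to polynomially small noise. Noise of constant size is a different matter, since grid instances can be solved efficiently to within any constant error per pixel. Smoothed lower bounds for other dynamic graph problems appear in [10].

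We show that the premise fails for three clusters, and for two clusters with dissimilarity edges [11], at a noise level independent of the image size. In particular, the averaging in [3, 6] cannot be dropped once the weights may vary in space. Our construction hides the state of a large region from the noise by secret sharing, and it draws on several known ideas. The sharing scheme uses bivariate polynomials with packed secrets [12–14], and hiding a value from a limited number of probes is the idea of private circuits [15]. The recursion over scales follows the fault-tolerant constructions of [16, 17]. Transforming the noise together with the labels is the device of Ding and Zhuang [18]. The gain in variance is an instance of superconcentration [19].

## 2. EXACT DYNAMICAL CLUSTERING OF NOISY IMAGES

### Problem formulation

Let $\mathcal V=\{1,\dots,L\}^2$ and $N=L^2$. Two pixels are neighbors if their distance is at most $\sqrt2$. Each pair of neighbors has a weight $W_{ij}$, which may be zero. In frame $t$, pixel $i$ is attracted to cluster $l$ by a data term $a^t_{il}\in[0,1]$. A clustering $\mathbf y\in\{1,\dots,K\}^{\mathcal V}$ is *optimal* for frame $t$ if it minimizes

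$$\sum_{\{i,j\}}W_{ij}\,\mathbb 1[y_i\ne y_j]-\sum_i\big(a^t_{i,y_i}+\xi_{i,y_i}\big).\tag{1}$$

For nonnegative weights this is, up to a constant, the minimum cut problem of [1], with the data terms acting as edges to the $K$ label sets.

The noise variables $\xi_{il}$ are i.i.d. and are drawn after all weights and frames have been fixed. They are the same in every frame, so the frames differ only through $\mathbf a^t$. We consider two settings, where $\sigma_0>0$ is an absolute constant.

- **(A)** $K\ge3$, $W_{ij}\in[0,1]$, and $|\xi_{il}|\le\sigma_0$.
- **(B)** $K=2$, $W_{ij}\in[-1,1]$, and $\mathbb E\exp(|\xi_{il}|/\sigma_0)\le2$. This includes Gaussian noise of small constant variance.

### Two clusters with similarity edges

The following bound serves as a benchmark. Its proof, given in Appendix B, is a standard perturbation argument, cf. [3, 4].

**Proposition 1.** *Let $K=2$, let the weights be nonnegative on any graph with $N$ nodes, and let the noise have a fixed density of finite Fisher information. If the data terms of two frames are at $\ell_1$ distance $\Delta$, their optimal clusterings differ in $O(\Delta^{1/2}N^{3/4})$ nodes in expectation.*

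Thus a change of total size $o(L)$ affects a vanishing fraction of the image.

### Three clusters and signed graphs

Our main result shows that a third cluster, or the presence of dissimilarity edges, removes this guarantee. It is proved in Appendix A.

**Theorem 1.** *There is an absolute constant $\sigma_0>0$ such that the following holds in each of the settings (A) and (B). For every sufficiently large $L$ there are weights $\mathbf W$ and frames $\mathbf a^0,\dots,\mathbf a^T$, with $T\le L^{0.999}$, which have these properties.*

1. *Consecutive frames differ in one data term, by at most $L^{-0.05}$. All affected pixels lie on one border segment of length at most $L^{0.999}$.*
2. *For every admissible noise law, the following holds with probability at least $1-1/N$. For any optimal clusterings $\mathbf y^0,\dots,\mathbf y^T$, there is a $t$ such that $\mathbf y^{t-1}$ and $\mathbf y^t$ differ in at least $2N/5$ pixels. Moreover, $\mathbf y^0$ and $\mathbf y^T$ differ in at least $2N/5$ pixels.*

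### Idea of the construction

The image is a hierarchy of square tiles. Each tile stores a value and displays it along its sides. A disagreement between adjacent tiles costs energy of order $J$, while the noise favors one value over another by an amount of order $\sqrt\tau$.

If an $M\times M$ array of tiles simply repeats one value, both $J$ and $\sqrt\tau$ grow by the factor $M$. This is the Imry–Ma balance. We instead let the rows and columns of the array carry the restrictions of a bivariate polynomial of degree below $d$, and we store the value in evaluations that no row or column sees. Changing the polynomial across the array still costs about $M$ disagreements. However, fewer than $d/2$ interior cells contain no information about the value. A symmetry argument turns this into a gain of order $\sqrt d$ in the noise, so that $\sqrt\tau/J$ decreases from level to level.

Different polynomials differ in almost every row. A change of the value at the top therefore reaches almost every tile at the bottom.

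## 3. CONSEQUENCES

On the frames of Theorem 1, with high probability, no update rule that frees fewer than $2N/5$ nodes per step stays optimal, however it selects them. For large $L$ the changes also lie below any fixed positive detection threshold, such as the one in Algorithm 1 of [1].

On $\mathbb Z^2$, call a clustering a *ground state* if no change of finitely many labels lowers (1).

**Corollary 1.** *In each of the settings (A) and (B), and for every admissible noise law, there is a translation-invariant law of weights and data terms on $\mathbb Z^2$ with the following property. With the noise drawn independently, there are, with probability at least $2/5$, two ground states that differ at the origin.*

The tiles can enforce arbitrary linear constraints, so global recomputation does not help either.

**Theorem 2.** *Fix setting (A) or (B) and an admissible noise law that can be sampled in polynomial time. Suppose a randomized polynomial-time algorithm minimizes (1) with probability at least $1/2$, over the noise and its own coins, for every $L$, $\mathbf W$, and $\mathbf a$. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

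Both statements are proved in Appendix B.

## 4. CONCLUSIONS

Weak pixel noise guarantees neither locality nor tractability of exact clustering once there are three clusters or signed weights. The weights in our examples are specially designed and $\sigma_0$ is extremely small, so the results limit general guarantees and do not describe typical videos. The outdated clustering also remains close to optimal in objective value. We leave open whether locality holds for constant weights, as in the random-field Potts model, and whether it holds for the minimizer of the multiclass TV relaxation.

## Appendix A: Proof of Theorem 1

We work with spins $\mathbf x\in\{\pm1\}^{\mathcal V}$ and energies

$$H(\mathbf x)=-\sum_{\{i,j\}}w_{ij}x_ix_j-\sum_ib_ix_i,$$

and return to (1) at the end. The noisy energy is $H(\mathbf x)-\langle\boldsymbol\eta,\mathbf x\rangle$. Here the $\eta_i$ are i.i.d. and symmetric, with $\mathbb E\exp(|\eta_i|/\sigma)\le2$ for a small constant $\sigma$. Signed permutations of the coordinates preserve inner products and the law of $\boldsymbol\eta$.

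### Parameters and tiles

For $k\ge0$ put

$$\lambda_k=2^{-k-20},\qquad d_k=\lambda_k^{-4},\qquad M_k=d_k^4,\qquad \mu_k=\prod_{j<k}\lambda_j .$$

Let $\mathbb K_k$ be the field with $2M_k$ elements. The alphabet $A_k$ consists of pairs formed by a polynomial over $\mathbb K_k$ of degree below $d_k$ and a scalar in $\mathbb K_k$. "Linear" always means $\mathbb F_2$-linear. A *relation* of level $k$ is a linear subspace $R\subseteq A_k^4$. The coordinates $r_\nu$ of $r\in R$ are indexed by the four sides $\nu$ of a square.

Let $P_0=|A_0|$ and $\tau_0=1$, and let $L_0$ be an absolute constant fixed below. Define

$$L_{k+1}=M_kL_k,\quad P_{k+1}=M_kP_k,\quad \tau_{k+1}=\frac{3M_k^2}{d_k}\tau_k,\quad J_k=\mu_kP_k .$$

Then $L_k=L_0\mu_k^{-16}=2^{\Theta(k^2)}$, whereas $M_k$ and $\log|A_k|$ grow only exponentially in $k$. The ratio $\sqrt{\tau_k}/J_k$ is multiplied by $\sqrt3\lambda_k\le\sqrt{\lambda_k}$ in each step, so

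$$\sqrt{\tau_k}/J_k\le\sqrt{\mu_k}.\tag{2}$$

For each relation $R$ of level $k$ we construct a *tile*. This is an energy $H$ on an $L_k\times L_k$ square, which is partitioned into $L_0\times L_0$ *blocks*. Each side has a *port* of $P_k$ pixels. The four ports are disjoint, and ports on opposite sides are aligned. The tile has three properties.

- **(T1)** There is a homomorphism $e_k:A_k\to\{\pm1\}^{P_k}$, independent of $R$, such that $e_k(u)$ has at least $0.49P_k$ negative entries for $u\ne0$.
- **(T2)** There is a group $\mathcal G$ of commuting involutions, with a surjective homomorphism $\operatorname{val}:\mathcal G\to R$. Each $z\in\mathcal G$ is a signed permutation that preserves $H$ and maps every block to itself. If $\operatorname{val}z=r$, then $z$ acts on port $\nu$ by entrywise multiplication with $e_k(r_\nu)$.
- **(T3)** The blocks have nonnegative *masses* with sum at most $\tau_k$. For every set of blocks of mass below $1$ and every $r\in R$, some $z\in\mathcal G$ with $\operatorname{val}z=r$ is the identity on these blocks.

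### Tiles of level zero

Let $e_0(u)$ list the values at $u$ of all characters of $A_0$. For $u\neq0$, exactly half of them are negative.

Take one sign variable for each port pixel and one for each character $\psi$ of $A_0^4$. The vectors

$$\big((e_0(r_\nu))_\nu,(\psi(r))_\psi\big),\qquad r\in R,\tag{3}$$

form a group. They are therefore the solutions of a system of equations, each stating that a product of variables is $1$. By adding variables for partial products and copies, we arrange the following.

- Every equation has at most three variables, and every variable occurs in at most three equations.
- Each original variable occurs only in one equation, which has two variables.
- A variable of a three-variable equation occurs in just one other equation, which has two variables.

Let $\mathcal G$ be the group of solutions, and let $\operatorname{val}$ read off $r$ from (3).

The equations $x=1$ and $xx'=1$ receive the energies $-x$ and $-xx'$. For an equation $x_1x_2x_3=1$ we add four spins $v_g$, indexed by $\Gamma=\{g\in\{\pm1\}^3:g_1g_2g_3=1\}$, and use

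$$\sum_{g\in\Gamma}(1+v_g)(2-g_1x_1-g_2x_2-g_3x_3)=8+2\sum_gv_g-\sum_{g,i}g_iv_gx_i.\tag{4}$$

The minimum over the $v_g$ is $-2$ if $(x_1,x_2,x_3)\in\Gamma$ and $0$ otherwise. Multiplying $(x_1,x_2,x_3)$ by $g'\in\Gamma$ and replacing $v_g$ by $v_{gg'}$ preserves (4). Hence $\mathcal G$ acts by symmetries of the total energy, and every violated equation costs at least $2$.

The interaction graph has degree at most five, and we draw a subdivision of it in the pixel grid. Paths cross along the two diagonals of a unit square. Detours make the twelve paths of each copy of (4) equally long, with at least three edges each. All path edges have weight $1$, except that a path replacing a negative edge contains exactly three consecutive edges of weight $-1$. Minimizing over the inner spins of a path restores the original term, up to a constant.

The symmetries extend to the subdivision. On a path from $v_g$ to $x_i$, multiply each inner spin by the product of the weights between it and $v_g$. In these variables, all weights on the path are $1$ except the last, which is $g_i$. A symmetry then permutes these paths along with the $v_g$. On every other path it multiplies the inner spins by the same sign as the endpoints.

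We place the port variables on the sides of the square, away from the corners. To the variable of each $\psi$ we attach a rectangular *stripe* of pixels connected by edges of weight $1$, on which symmetries act by the sign of that variable. Everything except the stripes fits into a margin whose width does not depend on $L_0$, and there are only finitely many $R$. We can thus fix $L_0$ so that the stripes have equal size and cover at least 95% of the square. Unused pixels are isolated.

Finally, we multiply the energy by $2P_0+1$. Any configuration whose ports and stripes are not given by (3) then has energy at least $\min H+4P_0+2$. Giving the single block mass $1$ completes (T1)–(T3).

### From one level to the next

An *array* consists of $m\times m$ tiles of level $k$ placed side by side, which we call its cells. Two facing ports form a *link*. Its energy is $\mu_k$ times the Hamming distance of the two ports, and so lies in $[0,J_k]$. The energy of the array is the sum of its cell and link energies.

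An *assignment* gives each cell a tuple from its relation. A link is *violated* if the symbols assigned to its two sides differ.

Fix a relation $R$ of level $k+1$, and drop the index $k$ from $\lambda,d,M,\mathbb K$. The tile for $R$ will be an $M\times M$ array. Choose distinct $\alpha_1,\dots,\alpha_M\in\mathbb K$ and a set $B$ of $d/2$ further field elements. Let $\mathcal P$ be the space of polynomials $f(X,Y)$ over $\mathbb K$ of degree below $d$ in each variable.

The space $A_{k+1}$ embeds linearly in $\mathbb K^{32d}$. Reed–Solomon encoding therefore gives a linear map $c:A_{k+1}\to\mathbb K^M$ such that $c(u)$ has fewer than $32d\le\lambda M$ zeros for $u\ne0$. Since $128d\le|B|^2$, there is also a linear surjection $\Lambda:\mathcal P\to R$ that depends only on the values of $f$ on $B\times B$.

For row $i$, let $I_i$ consist of the columns $d\,(i\bmod 2d)+1,\dots,d\,(i\bmod2d)+d$. These lie among the first $2d^2$ columns, and any $2d$ consecutive rows have disjoint sets $I_i$. A polynomial $f$ is determined by $d$ of its columns. Hence there are linear maps $\varphi_{ij}$ with

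$$c_i\big((\Lambda f)_{\rm west}\big)=\sum_{j\in I_i}\varphi_{ij}\big(f(\cdot,\alpha_j)\big)\qquad\text{for all }f\in\mathcal P.\tag{5}$$

Put $\varphi_{ij}=0$ for the other $j\le2d^2$. Define $\varphi_{ij}$ on the last $2d^2$ columns in the same way, using the east side.

The relation of cell $(i,j)$ consists of the following linear conditions.

- The cell has a row polynomial $p$ and a column polynomial $q$ with $p(\alpha_j)=q(\alpha_i)$. Its west and east symbols have polynomial part $p$, and its north and south symbols have polynomial part $q$. On an outer side of the array, the polynomial part is $0$ instead.
- In the first and last $2d^2$ columns, the west and east scalars add up to $\varphi_{ij}(q)$. In all other columns both are $0$.
- The north and south scalars obey the analogous rule, with rows and columns exchanged.

Each $f\in\mathcal P$ defines an assignment $\mathbf r^f$ without violated links, in which $p=f(\alpha_i,\cdot)$ and $q=f(\cdot,\alpha_j)$. The map $f\mapsto\mathbf r^f$ is linear and injective. The scalars accumulate the sums (5), so the $i$th outer symbol on side $\nu$ is $\big(0,c_i((\Lambda f)_\nu)\big)$.

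Set $e_{k+1}(u)=\big(e_k(0,c_i(u))\big)_{i\le M}$. Then (T1) holds, because $\frac12\prod_j(1-\lambda_j)>0.49$. Let $\mathcal G$ consist of all families of cell symmetries whose values form some $\mathbf r^f$, and give such a family the value $\Lambda f$. It multiplies both ports of each link by the same signs, so (T2) holds.

For (T3), give a cell the factor $1$ if it lies in the first or last $2d^2$ rows or columns, and the factor $2/d$ otherwise. Multiply the masses of its blocks by this factor. The factors add up to at most $8d^2M+2M^2/d\le3M^2/d$, so the total mass is at most $\tau_{k+1}$.

Let $S$ be a set of blocks of new mass below $1$, and let $r\in R$. Call a cell *exposed* if its blocks in $S$ have old mass at least $1$. The factors of the exposed cells add up to less than $1$. So there are fewer than $d/2$ of them, and none lies in the first or last $2d^2$ rows or columns. Take

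$$f(X,Y)=f_0(X,Y)\prod_i(X-\alpha_i)\prod_j(Y-\alpha_j),$$

where the products run over the rows and columns of the exposed cells. The products do not vanish on $B\times B$. We can therefore choose $f_0$, of degree below $d/2$ in each variable, so that $\Lambda f=r$. Then $\mathbf r^f$ is zero on all exposed cells, and there we use the identity. In every other cell, (T3) at level $k$ supplies a symmetry with the required value that is the identity on $S$. This proves (T3) at level $k+1$.

**Lemma 1.** *Suppose an assignment of this array violates $V\le M/4$ links. Then there is an $f\in\mathcal P$ with the following properties. In all but $V$ rows $i$, every cell has row polynomial $f(\alpha_i,\cdot)$. On each side, all but $7V$ outer symbols agree with $\mathbf r^f$.*

*Proof.* Call a row or column *clean* if no link along it is violated. Its polynomial is then the same in all its cells. Interpolate $f$ from $d$ clean rows. The polynomial of a clean column $j$ agrees with $f(\cdot,\alpha_j)$ at $d$ points and hence equals it. Since there are at least $d$ clean columns, every clean row agrees with $f$ as well. This gives the first claim.

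By symmetry, it suffices to treat the west side. Cut the columns at their violated links into *runs*. Call a run in column $j$ *wrong* if its polynomial is not $f(\cdot,\alpha_j)$. There are at most $2V$ wrong runs, and each meets fewer than $d$ clean rows.

Split the rows into bands of $2d$ consecutive rows, and call a band *rich* if it has at least $d$ clean rows. At most $2V$ rows lie in bands that are not rich. A wrong run cannot contain a whole rich band, so it meets at most two rich bands. In each band, its column belongs to at most one set $I_i$. Hence at most $4V$ rows $i$ in rich bands meet a wrong run within $I_i$.

By (5), every other clean row in a rich band has the correct west symbol. There are at most $V+2V+4V$ exceptions. ∎

### The noise hardly sees the stored values

Consider any $m\times m$ array of level-$k$ tiles, with energy $H$. Let $\mathbf h$ be a deterministic vector supported on the outer ports. Put

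$$H_{\mathbf h}(\mathbf x)=H(\mathbf x)-\langle\mathbf h,\mathbf x\rangle,\qquad \Phi_{\mathbf h}(\boldsymbol\eta)=\min_{\mathbf x}\big(H_{\mathbf h}(\mathbf x)-\langle\boldsymbol\eta,\mathbf x\rangle\big),$$

$$D(\mathbf h)=\max_z\big(\Phi_{\mathbf h}(\boldsymbol\eta)-\Phi_{\mathbf h}(z\boldsymbol\eta)\big).$$

Here $z$ ranges over *all* families of cell symmetries, including those whose values violate links.

Define the excess of a configuration as $\operatorname{exc}_{\mathbf h}(\mathbf x)=H_{\mathbf h}(\mathbf x)-\langle\boldsymbol\eta,\mathbf x\rangle-\Phi_{\mathbf h}(\boldsymbol\eta)$. Since $\langle z\boldsymbol\eta,z\mathbf x\rangle=\langle\boldsymbol\eta,\mathbf x\rangle$, all $\mathbf x$ and $z$ satisfy

$$H_{\mathbf h}(\mathbf x)-H_{\mathbf h}(z\mathbf x)\le\operatorname{exc}_{\mathbf h}(\mathbf x)+D(\mathbf h).\tag{6}$$

**Lemma 2.** *For every $\gamma>0$,*

$$\mathbb P\big(D(\mathbf h)>\gamma J_k\big)\le6\,|A_k|^{4m^2}\exp\Big(-\frac{\gamma}{8L_0^2\,\sigma\,m\sqrt{\mu_k}}\Big).$$

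*Proof.* Fix $z$ and let $G=\Phi_{\mathbf h}(\boldsymbol\eta)-\Phi_{\mathbf h}(z\boldsymbol\eta)$. A family whose values are all zero fixes every port spin. It therefore preserves $H_{\mathbf h}$ and $\Phi_{\mathbf h}$. Consequently $G$ depends on $z$ only through its values, for which there are at most $|A_k|^{4m^2}$ choices.

Put $s=2L_0^2\sigma$, $\theta=1/(8sm\sqrt{\tau_k})$, and $Y=\sinh(\theta G)$. Since $|G|\le2\|\boldsymbol\eta\|_1$ and $4\theta\le1/\sigma$, we have $\mathbb EY^2<\infty$.

Let $\omega$ denote mass, and let $S$ be a set of blocks with $\omega(S)<1$. By (T3), some family $z'$ has the same values as $z$ and is the identity on $S$. The involution $\boldsymbol\eta\mapsto z'\boldsymbol\eta$ preserves the law of $\boldsymbol\eta$, fixes $\boldsymbol\eta_S$, and reverses the sign of $G$. Hence $\mathbb E[Y\mid\boldsymbol\eta_S]=0$.

Now use the orthogonal Hoeffding–Efron–Stein decomposition [20] over the blocks,

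$$Y=\sum_SY_S,\qquad Y_S=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}\,\mathbb E[Y\mid\boldsymbol\eta_{S'}].$$

All terms with $\omega(S)<1$ vanish. Writing $\operatorname{Var}_\beta$ for the variance over the noise in block $\beta$ alone, we get

$$\mathbb EY^2\le\sum_S\omega(S)\,\mathbb EY_S^2=\sum_\beta\omega(\beta)\,\mathbb E\operatorname{Var}_\beta Y.\tag{7}$$

Let $G_\beta$ be $G$ with the noise in $\beta$ set to zero, and let $Z=2\|\boldsymbol\eta_\beta\|_1$. Then $|G-G_\beta|\le Z$, and $Z$ is independent of $G_\beta$. Convexity gives $\mathbb Ee^{Z/s}\le2$. As $2\theta\le1/(2s)$, it follows that $\mathbb E[Z^2e^{2\theta Z}]\le16s^2$ and $\mathbb Ee^{-2\theta Z}\ge\frac12$.

We use the inequalities $|\sinh u-\sinh v|\le|u-v|e^{|u-v|}\cosh v$ and $\cosh u\ge e^{-|u-v|}\cosh v$. They give

$$\mathbb E\operatorname{Var}_\beta Y\le16s^2\theta^2\,\mathbb E\cosh^2(\theta G_\beta)\le32s^2\theta^2\,(1+\mathbb EY^2).$$

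The total mass is at most $m^2\tau_k$. So (7) yields $\mathbb EY^2\le\frac12(1+\mathbb EY^2)$, that is, $\mathbb EY^2\le1$. Therefore $\mathbb Ee^{2\theta G}\le2(1+2\,\mathbb EY^2)\le6$. Markov's inequality, (2), and a union bound over the values of $z$ finish the proof. ∎

### Good tiles

A configuration on a tile of level $k$ is *stable* if it minimizes $H(\mathbf x)-\langle\boldsymbol\eta+\mathbf h,\mathbf x\rangle$ for some $\mathbf h$ supported on the ports with $\|\mathbf h\|_\infty\le\mu_k/2$. Its noisy energy without $\mathbf h$ is then within $4J_k$ of the minimum. A stable configuration on a tile of level $k+1$ is stable on each of its cells.

A tile of level $0$ is *good* if its noise satisfies $\|\boldsymbol\eta\|_1<1$. A tile of level $k+1$ is *good* if at most one of its cells is not good and, as an array, it satisfies $D(\mathbf 0)\le J_k$. All other tiles are *bad*. Goodness depends only on the noise inside the tile.

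Put $\delta_k=120\sum_{j<k}\lambda_j<0.01$ and $\kappa_k=0.475\prod_{j<k}(1-35\lambda_j)>0.45$.

**Lemma 3.** *Let $\mathbf x$ be stable on a good tile of level $k$. Then there is a unique $r\in R$, called the value of $\mathbf x$, such that each port $\nu$ is within Hamming distance $\delta_kP_k$ of $e_k(r_\nu)$. Two stable configurations with different values differ in at least $\kappa_kL_k^2$ pixels.*

*Proof.* Uniqueness follows from (T1). At level $0$ we have $H(\mathbf x)<\min H+4P_0+2$, so the ports and stripes are given by (3). Different tuples differ on half of the stripes, which proves the lemma for $k=0$.

Assume the lemma at level $k$. Consider any array of level-$k$ tiles with $n_{\rm bad}$ bad cells, and a configuration $\mathbf x$ that is stable on every cell. Assign to each good cell the value of $\mathbf x$ there, and to each bad cell the tuple $0$. Let $V$ be the number of violated links, and let $z$ be a family of symmetries with these values.

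Applying $z$ preserves the cell energies and the energies of the unviolated links. On a violated link between good cells, the energy drops from at least $0.47J_k$ to at most $0.02J_k$. Each of the at most $4n_{\rm bad}$ other violated links gains at most $J_k$. Thus $H(\mathbf x)-H(z\mathbf x)\ge(V/4-5n_{\rm bad})J_k$, and (6) gives

$$V\le20\,n_{\rm bad}+4\,\frac{\operatorname{exc}_{\mathbf 0}(\mathbf x)+D(\mathbf 0)}{J_k}.\tag{8}$$

Now let the array be a good tile of level $k+1$, and let $\mathbf x$ be stable on it. Then $\operatorname{exc}_{\mathbf 0}(\mathbf x)\le4J_{k+1}=4\lambda MJ_k$. Hence $V\le24+16\lambda M\le17\lambda M$.

Take $f$ from Lemma 1 and put $r=\Lambda f$. On side $\nu$, all but $7V+1\le120\lambda M$ cells are good and carry the outer symbol $(0,c_i(r_\nu))$. So port $\nu$ is within $(\delta_k+120\lambda)P_{k+1}$ of $e_{k+1}(r_\nu)$, as required.

If $\mathbf x'$ is stable with a different value, its polynomial $f'$ differs from $f$. The two polynomials coincide on fewer than $d$ rows. Hence in at least $M-34\lambda M-d\ge(1-35\lambda)M$ rows, the two assignments differ in every cell. These cells are good, because bad cells receive $0$ in both assignments. Applying the induction hypothesis to them proves the last claim. ∎

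**Lemma 4.** *If $\sigma$ is a sufficiently small absolute constant, the following holds for all large $k$. For every array of level-$k$ tiles with $m\le L_k^{1/200}$ and every fixed $\mathbf h$, the event*

$$\mathcal E(\mathbf h):\quad\text{all cells are good and }D(\mathbf h)\le J_k/(100m)$$

*has probability at least $1-L_k^{-10}$. On $\mathcal E(\mathbf 0)$, for every $\mathbf h$ with $\|\mathbf h\|_\infty\le\mu_k/2$ and $\|\mathbf h\|_1\le J_k/16$, the cell values of any minimizer of $H_{\mathbf h}(\mathbf x)-\langle\boldsymbol\eta,\mathbf x\rangle$ violate no link.*

*Proof.* Let $p_k$ be the largest probability that a tile of level $k$ is bad. Then $p_0\le2\exp(-1/(L_0^2\sigma))$. Independence of the cells and Lemma 2 give

$$p_{k+1}\le M_k^4p_k^2+6\,|A_k|^{4M_k^2}\exp\Big(-\frac1{8L_0^2\sigma M_k\sqrt{\mu_k}}\Big).$$

Choose $C$ such that $2M_k^4\le\exp(C\cdot1.5^k/2)$ for all $k$. Since $\mu_k^{-1/2}$ grows faster than any exponential in $k$, we can choose $\sigma$ so that $p_0\le e^{-C}$ and the second term above is at most $\frac12\exp(-C\cdot1.5^{k+1})$ for all $k$. By induction, $p_k\le\exp(-C\cdot1.5^k)$. For large $k$, this is smaller than any fixed power of $1/L_k$.

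Next apply Lemma 2 with $\gamma=1/(100m)$. The logarithm of the prefactor is at most $L_k^{1/100+o(1)}$. The exponent has absolute value at least a constant times $L_k^{1/32-1/100}$. This proves the probability bound.

Finally, a minimizer is stable on every cell and has $\operatorname{exc}_{\mathbf 0}\le2\|\mathbf h\|_1\le J_k/8$. So (8) gives $V\le4(1/8+1/100)<1$. ∎

### The frames

Given $L$, take the smallest $k$ with $L_k^{1+1/200}\ge L$. Since $L_k=L_{k-1}^{1+o(1)}$, for large $L$ we have $L_k\le L^{0.999}$. We also have $\mu_k\le L^{-0.05}$.

In one corner of the image, place an array with $m=\lfloor L/L_k\rfloor$ whose cells all have the relation $\{(u,u,u,u):u\in A_k\}$. The remaining pixels are isolated. Choose one cell port on the border of the image, and fix a symbol $u^*\ne0$. On this port put

$$\mathbf h^{(0)}=\frac{\mu_k}{16}e_k(0),\qquad\mathbf h^{(T)}=\frac{\mu_k}{16}e_k(u^*).$$

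Pass from the first vector to the second by changing one sign at a time. This takes $T\le P_k\le L_k$ steps, and every intermediate vector has $\|\mathbf h^{(t)}\|_1=J_k/16$.

The events $\mathcal E(\mathbf 0)$, $\mathcal E(\mathbf h^{(0)})$, and $\mathcal E(\mathbf h^{(T)})$ hold together with probability at least $1-3L_k^{-10}\ge1-1/N$. Assume that they do. By Lemma 4, a minimizer $\mathbf x^t$ for frame $t$ has the same value $(u_t,u_t,u_t,u_t)$ in all cells.

Suppose that $u_T\ne u^*$. In every cell, apply a symmetry whose value has all four coordinates equal to $u_T+u^*$. This preserves $H$ and lowers $-\langle\mathbf h^{(T)},\mathbf x^T\rangle$ by at least $0.47J_k/8>D(\mathbf h^{(T)})$, contradicting (6). Hence $u_T=u^*$, and likewise $u_0=0$.

So $u_{t-1}\ne u_t$ for some $t$. By Lemma 3, any two of the minimizers with different values differ in at least $0.45(mL_k)^2\ge2N/5$ pixels.

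### From spins to clusters

In setting (B), identify the labels $1,2$ with the spins $+1,-1$. Put $W_{ij}=2w_{ij}$ and $a^t_{i1}-a^t_{i2}=2(b_i+h_i^{(t)})$, with $a^t_{i2}$ independent of $t$. Up to a constant, (1) is then the noisy spin energy with $\eta_i=(\xi_{i1}-\xi_{i2})/2$. These variables are i.i.d. and symmetric.

In setting (A), give each pixel an ordered pair of labels, which represent the spins $+1$ and $-1$. Negative weights occur only in paths of three edges whose two inner pixels have no other edges. These two pixels receive the pairs $(2,3)$ and $(3,1)$, and all other pixels receive $(1,2)$. On a positive edge and on a suitably oriented negative edge, respectively, we then have

$$\mathbb 1[y_i\ne y_j]=\frac{1-x_ix_j}2,\qquad\mathbb 1[y_i\ne y_j]=\frac{3+x_i-x_j+x_ix_j}4 .$$

So the nonnegative weights $2w_{ij}$ and $4|w_{ij}|$ reproduce the quadratic part of $H$, and the data terms supply the required linear part. Give every label outside a pixel's pair a data term that is lower by a large absolute constant. Since the noise is bounded, no optimal clustering uses such a label. As before, $\eta_i$ is half the difference of two i.i.d. variables.

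In both settings all coefficients are bounded by an absolute constant, and each step changes one data term by $\mu_k/4$. Shifting the data terms and dividing the objective by an absolute constant brings them into the required ranges. For sufficiently small $\sigma_0$, the noise in the original scale satisfies $\mathbb E\exp(|\eta_i|/\sigma)\le2$. This proves Theorem 1. ∎

## Appendix B: Remaining Proofs

**Proof of Proposition 1.** Use the spin form with $w_{ij}\ge0$ and fields $\mathbf b,\mathbf b'$, where $\|\mathbf b-\mathbf b'\|_1\le\Delta$. The variables $\eta_i$ have finite Fisher information $I$. For $\theta>0$, let $\mathbf x$, $\mathbf x'$, and $\mathbf x^\theta$ be the almost surely unique minimizers for $\mathbf b$, $\mathbf b'$, and $\mathbf b+\theta\mathbf 1$.

Compare $\mathbf x'$ with $\min(\mathbf x',\mathbf x^\theta)$, and $\mathbf x^\theta$ with $\max(\mathbf x',\mathbf x^\theta)$. Submodularity of cuts gives $\theta\,|\{i:x_i'>x_i^\theta\}|\le\Delta$. The case $\mathbf b'=\mathbf b$ shows that $\mathbf x\le\mathbf x^\theta$.

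The laws of $\boldsymbol\eta$ and $\boldsymbol\eta+\theta\mathbf 1$ have statistical distance at most $\theta\sqrt{NI}/2$. So the expected numbers of positive spins in $\mathbf x^\theta$ and $\mathbf x$ differ by at most $N$ times this quantity. Hence

$$\mathbb E\,|\{i:x'_i>x_i\}|\le\Delta/\theta+\theta N\sqrt{NI}/2.$$

Optimizing over $\theta$ and exchanging the two frames proves the claim. ∎

**Proof of Corollary 1.** Take the instance of Theorem 1 together with optimal clusterings $\mathbf y^0$ and $\mathbf y^T$, and move a uniformly random pixel to the origin. The joint laws of weights, data terms, noise, and the two clusterings are tight in the product topology. Take a subsequential limit as $L\to\infty$.

The limit is translation invariant, and its noise is i.i.d. and independent of the weights and data terms. With probability tending to one, any fixed neighborhood of the origin avoids the border, so the two frames agree there. The inequalities defining a ground state are closed conditions on finitely many coordinates. Both limiting clusterings are therefore ground states of the same instance. They differ at the origin with probability at least $2/5$. ∎

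**Proof of Theorem 2.** We use the following theorem of Arora, Babai, Stern, and Sweedyk [21]: given a linear code $\mathcal C\subseteq\mathbb F_2^n$ and $\mathbf v\in\mathbb F_2^n$, it is NP-hard to approximate the Hamming distance from $\mathbf v$ to $\mathcal C$ within any constant factor.

Let $\mathbf Q$ be an $n\times n$ parity-check matrix of $\mathcal C$. Take the smallest $k$ with $L_k\ge n^{200}$, and fix a nonzero $u^*\in A_k$. Form an $n\times n$ array in which cell $(i,j)$ requires

$$r_{\rm west}=r_{\rm east}\in\{0,u^*\},\qquad r_{\rm south}=r_{\rm north}+Q_{ji}\,r_{\rm west}.$$

Require also $r_{\rm north}=0$ in the top row and $r_{\rm south}=0$ in the bottom row. Assignments without violated links correspond exactly to codewords, with one bit per row. On the outer west port of row $i$, put $\mathbf h=\frac{\mu_k}{16n}e_k(v_iu^*)$.

The image has size polynomial in $n$. It can be built in polynomial time, because the recursion uses only linear algebra and a finite list of level-$0$ tiles. We convert it to the form (1) as in Appendix A, sample the noise, and run the assumed algorithm.

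On $\mathcal E(\mathbf 0)\cap\mathcal E(\mathbf h)$, an optimal clustering displays a codeword $\mathbf c$, which can be read from the west ports by Lemma 3. Let $\mathbf c^*$ be a codeword nearest to $\mathbf v$. Let $n_1$ count the positions with $c_i\ne v_i=c_i^*$, and let $n_2$ count those with $c_i=v_i\ne c^*_i$.

Apply symmetries whose values encode $\mathbf c+\mathbf c^*$. This preserves $H$ and lowers the field energy by at least $(0.47n_1-n_2)J_k/(8n)$. By (6), $0.47n_1\le n_2+0.08$. As $n_1$ and $n_2$ are integers, $n_1\le3n_2$. So the distance from $\mathbf c$ to $\mathbf v$ is at most three times the optimum.

This succeeds with probability at least $1/2-o(1)$. Repeating the procedure and keeping the best codeword gives $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎
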